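\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\pdata}{p_{\mathrm{data}}}
\newcommand{\ts}{\theta^\star}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Stability of Iterative Retraining\\ of Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models are now routinely trained on data that contain the output of their predecessors. A basic guarantee for this feedback loop is the stability theorem of Bertrand, Bose, Duplessis, Jiralerspong and Gidel: maximum likelihood retraining converges locally to the best model when the share of synthetic data is small. We give a shorter and more elementary proof of this theorem. The retraining objective is a sum of two terms whose maximizers are known, namely the optimal parameter and the current one. Expanding each term around its own maximizer gives the existence of the retraining map, its fixed point and its Jacobian all at once. The proof needs no implicit function theorem, mixed derivative, Fisher information identity or Neumann series, and it gives a better constant. A few more lines show that the loop is locally stable for every finite ratio of synthetic to real data, at a rate that cannot be improved.
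\end{abstract}

\section{Introduction}

Text and images produced by generative models end up on the web, and from there in the training sets of later models. A model that is repeatedly fitted to nothing but its own samples can degrade and eventually collapse \citep{shumailov,alemohammad}. \citet{bertrand} showed that real data can prevent this. Their main theorem says that if the ratio $\lambda$ of synthetic to real data is below an explicit threshold, then the retraining map has a Jacobian of norm less than one at the best parameter $\ts$, and nearby iterates converge linearly to $\ts$.

Their proof constructs the retraining map with the implicit function theorem and differentiates the optimality condition. It then evaluates a mixed second derivative through the Fisher information identity, and bounds the result with a Neumann series. Later work builds on this proof \citep{gillman,ferbach}. Much of the computation serves to find out how the objective changes when the model that generates the data changes. This suggests a question:

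\begin{quote}
\emph{Can stability be proved without differentiating with respect to the model that generates the data?}
\end{quote}

\xhdr{Our Contributions}
It can, because Gibbs' inequality already says where the synthetic log-likelihood is maximized: at the parameter that generated the data. \citet{bertrand} use this fact at $\ts$ to obtain a fixed point. We use it at every parameter near $\ts$, and the rest is a Taylor expansion. Our results are as follows.
\begin{itemize}
\item We prove Theorem~1 of \citet{bertrand} in full, with a smaller constant (Theorem~\ref{thm:main}). This covers the well-definedness of the map, the Euclidean bound on its Jacobian and the convergence rate. The whole proof is Appendix~\ref{app:main}, and it cites no lemma.
\item Combining the same expansion with a classical argument for the EM algorithm, we obtain local stability for every finite $\lambda$ (Theorem~\ref{thm:all}). A Gaussian example attains the rate (Proposition~\ref{prop:gauss}).
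\end{itemize}

\section{Iterative Retraining of Generative Models}

\xhdr{Notation and convention}
The data distribution on $\R^d$ is $\pdata$, and the model is a family of densities $p_\theta$ indexed by $\theta\in\Theta\subset\R^m$. We write $\norm{\cdot}$ for both the Euclidean and the spectral norm, and $\preceq$ for the usual order on symmetric matrices. The Wasserstein distance $d_W(p,q)$ is the supremum of $\E_p[h]-\E_q[h]$ over all $1$-Lipschitz functions $h$.

\subsection{Preliminaries}

We work in the framework of \citet{bertrand}. A candidate parameter $\theta'$ has an expected log-likelihood on real data and another on data generated by $p_\theta$:
\[
\gH_1(\theta'):=\E_{x\sim\pdata}[\log p_{\theta'}(x)],\qquad
\gH_2(\theta,\theta'):=\E_{x\sim p_\theta}[\log p_{\theta'}(x)].
\]
Fix $\lambda>0$. With infinitely many samples, retraining is the iteration $\theta_{t+1}=\gG_\lambda(\theta_t)$, where
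\begin{equation}\label{eq:G}
\gG_\lambda(\theta):=\text{the local maximizer of }\ \gH_1+\lambda\gH_2(\theta,\cdot)\ \text{ that is closest to }\theta .
\end{equation}
Let $\ts$ be a maximizer of $\gH_1$ in the interior of $\Theta$, and let $\varepsilon:=d_W(p_{\ts},\pdata)<\infty$ be its approximation error.

\subsection{Warm-up with Gaussian Models}

Let $p_\theta=\gN(\theta,I)$, so that $\ts$ is the mean of the data. Retraining then minimizes
\[
\norm{\theta'-\ts}^2+\lambda\norm{\theta'-\theta}^2
\]
over $\theta'$. One term pulls toward $\ts$ and the other toward $\theta$. The minimizer is their weighted average, so the distance to $\ts$ shrinks by the factor $\lambda/(1+\lambda)$. Our proof shows that a general model behaves in the same way near $\ts$, except that the two quadratic terms may have different curvatures. The effect of this difference is visible when the mean moves along a parabola, as in the curved Gaussian family of \citet{efron}.

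\begin{proposition}[Curved Gaussian Family]\label{prop:gauss}
Let $\alpha>0$ and $L,\varepsilon\ge0$, and put $\beta=\alpha+\varepsilon L$. For $\theta\in\R$, take
\[
p_\theta=\gN\big((\sqrt\beta\,\theta,\;L\theta^2/2),\,I_2\big),\qquad \pdata=\gN\big((0,\varepsilon),\,I_2\big).
\]
Then $\ts=0$, $d_W(p_{\ts},\pdata)=\varepsilon$, and Assumptions~\ref{ass:lip} and~\ref{ass:conc} below hold with constants $L$ and $\alpha$. For every $\lambda>0$,
\[
\gG_\lambda(\theta)=\frac{\lambda\beta}{\alpha+\lambda\beta}\,\theta+O(|\theta|^3)\qquad\text{as }\theta\to0 .
\]
\end{proposition}

The computation is in Appendix~\ref{app:gauss}. We use it only to show that the rate of Theorem~\ref{thm:all} is optimal.

\section{Stability of Iterative Retraining}

We first treat the iteration \eqref{eq:G}, which is the subject of the stability theorem. We then record the consequence for finite samples.

\subsection{Retraining without Statistical Error}

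The two assumptions are those of \citet{bertrand}.

\begin{assumption}\label{ass:lip}
The Hessian $\nabla^2_\theta\log p_\theta(x)$ is an $L$-Lipschitz function of $x$ for each $\theta$ near $\ts$.
\end{assumption}

\begin{assumption}\label{ass:conc}
The function $\gH_1$ is $C^2$ near $\ts$, and $\E_{x\sim\pdata}[\nabla_\theta^2\log p_{\ts}(x)]\preceq-\alpha I$ for some $\alpha>0$.
\end{assumption}

\xhdr{Smoothness convention}
\citet{bertrand} also take for granted that derivatives pass under expectations, and that $\nabla_{\theta'}\gH_2$ is jointly $C^1$ near $(\ts,\ts)$, as their use of the implicit function theorem requires. We keep only the following part of this convention. For $(\theta,\theta')$ near $(\ts,\ts)$, the function $\gH_2$ is $C^2$ in $\theta'$. Its Hessian $\nabla^2_{\theta'}\gH_2$ is jointly continuous at $(\ts,\ts)$. At that point, the $\theta'$-Hessians of $\gH_1$ and $\gH_2$ may be computed under the expectation. We need no derivative of $\gH_2$ in $\theta$.

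\begin{theorem}[Stability of Iterative Retraining]\label{thm:main}
Let Assumptions~\ref{ass:lip} and~\ref{ass:conc} hold, let $\lambda>0$, and put $\kappa:=1+\varepsilon L/\alpha$. Then $\gG_\lambda$ is well defined near $\ts$, fixes $\ts$, and is differentiable at $\ts$. Its Jacobian satisfies
\begin{equation}\label{eq:bound}
\norm{\mathcal J\gG_\lambda(\ts)}\le\frac{\lambda\kappa}{1+\lambda}.
\end{equation}
For every $\rho$ with $\frac{\lambda\kappa}{1+\lambda}<\rho<1$, there is a $\delta>0$ such that $\norm{\theta_0-\ts}\le\delta$ implies
\begin{equation}\label{eq:rate}
\norm{\theta_t-\ts}\le\rho^t\,\norm{\theta_0-\ts}\qquad\text{for all }t\ge0 .
\end{equation}
In particular, if $\lambda(1+\varepsilon L/\alpha)<1/2$, then $\norm{\mathcal J\gG_\lambda(\ts)}<\rho<1$ and \eqref{eq:rate} hold with
\[
\rho=\frac{\lambda\kappa}{1-\lambda\kappa}=\frac{\lambda(\alpha+\varepsilon L)}{\alpha-\lambda(\alpha+\varepsilon L)} .
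\]
\end{theorem}

The last sentence is Theorem~1 of \citet{bertrand}, with a plain inequality in place of their $\tilde O$ bound. The proof is in Appendix~\ref{app:main}, and its idea is that of the warm-up. Let $A$ and $B$ be the negative Hessians of the real and synthetic log-likelihoods at $\ts$. We replace the two terms of the objective by quadratics with these curvatures, centered at $\ts$ and at $\theta$. At the optimum of their sum the true gradient is $o(\norm{\theta-\ts})$, so by strong concavity the true optimum is within $o(\norm{\theta-\ts})$ of it.

This one estimate replaces four parts of the original proof \citep[Appendices C--E]{bertrand}: the fixed-point proposition, the local uniqueness proposition, the implicit differentiation, and the evaluation of $\nabla^2_{\theta,\theta'}\gH_2$. It also dispenses with the extra hypothesis $\varepsilon L<\alpha$ under which local uniqueness was proved there. The Neumann series is replaced by the identity $(1+\lambda)B=(A+\lambda B)+(B-A)$. We retain two ingredients of the original proof, Gibbs' inequality and the comparison $\norm{B-A}\le\varepsilon L$, and we reprove both.

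The bound \eqref{eq:bound} is below one exactly when $\lambda\varepsilon L<\alpha$. Measuring distances in a norm adapted to the objective removes this last restriction.

\begin{theorem}[Stability for Every Finite Ratio]\label{thm:all}
Let Assumptions~\ref{ass:lip} and~\ref{ass:conc} hold and let $\lambda>0$. For every $\rho$ with $\frac{\lambda\kappa}{1+\lambda\kappa}<\rho<1$, there are $C,\delta>0$ such that $\norm{\theta_0-\ts}\le\delta$ implies
\[
\norm{\theta_t-\ts}\le C\rho^t\,\norm{\theta_0-\ts}\qquad\text{for all }t\ge0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:all}. In Proposition~\ref{prop:gauss}, the ratio $\theta_{t+1}/\theta_t$ tends to $\lambda\beta/(\alpha+\lambda\beta)=\lambda\kappa/(1+\lambda\kappa)$ for every small $\theta_0\ne0$. The rate is therefore optimal for all values of $\alpha$, $L$, $\varepsilon$ and $\lambda$. \citet{bertrand} left open the gap between their sufficient condition and the necessary condition $\lambda<\infty$. Theorem~\ref{thm:all} closes it for the iteration \eqref{eq:G}. Table~\ref{tab:rates} compares the guarantees.

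\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Result & Condition & Denominator $D$\\
\midrule
\citet[Theorem 1]{bertrand} & $\lambda(\alpha+\varepsilon L)<\alpha/2$ & $\alpha-\lambda(\alpha+\varepsilon L)$\\
\citet[Theorem 2.2]{ferbach} & $\varepsilon L<\alpha$ and $\lambda\varepsilon L<\alpha/2$ & $\alpha+\lambda(\alpha-\varepsilon L)$\\
Theorem~\ref{thm:main} & $\lambda\varepsilon L<\alpha$ & $\alpha+\lambda\alpha$\\
Theorem~\ref{thm:all} & none & $\alpha+\lambda(\alpha+\varepsilon L)$\\
\bottomrule
\end{tabular}
\caption{\textbf{Local guarantees under Assumptions~\ref{ass:lip} and~\ref{ass:conc}.} Each result bounds the asymptotic linear rate by $\lambda(\alpha+\varepsilon L)/D$. Ferbach et al.\ state theirs for the Kullback--Leibler divergence, where the rate appears squared.}
\label{tab:rates}
\end{table}

\subsection{Retraining with Statistical Error}

With $n$ real samples, each round applies a random map $\gG^n_\lambda$ in place of $\gG_\lambda$. Call the resulting iterates $\theta^n_t$. \citet{bertrand} control the error of a round as follows.

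\begin{assumption}\label{ass:stat}
There are constants $a,b,\varepsilon_{\mathrm{OPT}}$ and a neighborhood $V$ of $\ts$ with the following property. For each round and each $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
\sup_{\theta\in V}\norm{\gG^n_\lambda(\theta)-\gG_\lambda(\theta)}\le\tau_n(\eta):=\varepsilon_{\mathrm{OPT}}+\frac{a}{\sqrt n}\sqrt{\log\frac b\eta}.
\]
\end{assumption}

\begin{corollary}[Approximate Stability]\label{cor:stat}
Let Assumptions~\ref{ass:lip}--\ref{ass:stat} hold. Take $\rho$ and $\delta$ as in Theorem~\ref{thm:main}, with $\delta$ so small that $V$ contains the closed $\delta$-ball around $\ts$. Fix $t\ge1$ and $\eta\in(0,1)$. If $\norm{\theta^n_0-\ts}\le\delta$ and $\tau_n(\eta/t)\le(1-\rho)\delta$, then with probability at least $1-\eta$,
\[
\norm{\theta^n_t-\ts}\le\tau_n(\eta/t)\sum_{l=0}^{t-1}\rho^l+\rho^t\,\norm{\theta^n_0-\ts}.
\]
\end{corollary}

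This is the finite-sample bound that \citet[Theorem 2]{bertrand} derive from the stability theorem, and Appendix~\ref{app:stat} follows their induction. The condition $\tau_n(\eta/t)\le(1-\rho)\delta$ is absent from their statement. We include it because the induction applies local estimates at every iterate, so the iterates must stay where those estimates hold.

\section{Related Work}

\xhdr{Stability of Self-Consuming Loops}
The framework, the theorem and the formula $\lambda(A+\lambda B)^{-1}B$ for the Jacobian are due to \citet{bertrand}. \citet{gillman} adapt their proof to loops in which synthetic samples are corrected, and they note that the $\tilde O$ can be dropped. The closest later result is that of \citet{ferbach}, who extend the proof to the larger range of $\lambda$ in Table~\ref{tab:rates}. \citet{wei} carry the Jacobian analysis over to networks of models, assuming $\varepsilon L<\alpha$ for each model. Our argument uses that each term of the objective has a known maximizer, and we make no claim about corrected or networked loops.

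\xhdr{EM and Proximal Methods}
Up to a term that does not depend on $\theta'$, the objective in \eqref{eq:G} is $\gH_1(\theta')-\lambda\,\mathrm{KL}(p_\theta\,\|\,p_{\theta'})$. Retraining thus has the form of the Kullback proximal algorithms of \citet{chretien}, which generalize EM \citep{dempster}. It is classical that a nondegenerate maximum attracts EM because the linearized iteration has its eigenvalues in $[0,1)$; see \citet{lange}, who also shows that solving each step through a quadratic approximation preserves the local rate. Appendix~\ref{app:all} applies this eigenvalue argument to retraining. Locating a minimizer by comparison with a quadratic, as we do in Appendix~\ref{app:main}, is a standard device in asymptotic statistics \citep[e.g.,][]{hjort}.

\xhdr{Performative Prediction}
\citet{perdomo} use strong convexity to show that repeated risk minimization is a contraction when the data depend weakly enough on the deployed model. \citet{hardt} allows strong feedback for affine retraining maps, including population retraining of language models on mixed data. The map \eqref{eq:G} is in general not affine, and its model may be misspecified.

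\section{Conclusion and Open Questions}

The stability of iterative retraining follows from expanding the real and the synthetic log-likelihoods around their own maximizers. This gives a short proof of the theorem of \citet{bertrand}, and it shows that their threshold on $\lambda$ is not needed for local stability with infinitely many samples. As in their work, the radius $\delta$ is not explicit. It would be useful to know how it depends on $\lambda$, since this determines how much sampling error the loop can absorb. Another question is what remains true for overparametrized models, whose maximizers are not isolated.

\appendix

\section{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

\begin{proof}
Up to additive constants,
\[
-\gH_1(y)=\frac{\alpha y^2}{2}+\frac{L^2y^4}{8},\qquad
-\gH_2(\theta,y)=\frac{\beta(y-\theta)^2}{2}+\frac{L^2(y^2-\theta^2)^2}{8}.
\]
The first formula gives $\ts=0$ and Assumption~\ref{ass:conc}. Assumption~\ref{ass:lip} holds because $\partial_\theta^2\log p_\theta(x)=Lx_2-\beta-\frac32L^2\theta^2$. The distribution $\pdata$ is a translate of $p_0$ by a vector of length $\varepsilon$, so $d_W(p_0,\pdata)=\varepsilon$. The critical points of $\gH_1+\lambda\gH_2(\theta,\cdot)$ solve
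\[
\Big(\alpha+\lambda\beta-\tfrac12\lambda L^2\theta^2\Big)\,y+\tfrac12(1+\lambda)L^2y^3=\lambda\beta\,\theta .
\]
For small $\theta$ the left side is strictly increasing in $y$. There is then a single solution, which is the maximizer, and it satisfies $y=O(|\theta|)$. Hence $(\alpha+\lambda\beta)y=\lambda\beta\theta+O(|\theta|^3)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Translate the parameters so that $\ts=0$. Put $f=-\gH_1$ and $g_\theta=-\gH_2(\theta,\cdot)$, so that retraining locally minimizes $\varphi_\theta=f+\lambda g_\theta$. Let
\[
A=\nabla^2f(0),\qquad B=\nabla^2g_0(0),\qquad M=A+\lambda B .
\]

\xhdr{Step 1: expand each term around its own minimizer}
The function $f$ is minimized at $0$. The function $g_\theta$ is minimized at $\theta$, by Gibbs' inequality:
\[
g_\theta(\theta)-g_\theta(y)=\E_{p_\theta}\Big[\log\frac{p_y}{p_\theta}\Big]\le\E_{p_\theta}\Big[\frac{p_y}{p_\theta}-1\Big]\le0 .
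\]
Thus $\nabla f(0)=0$, $\nabla g_\theta(\theta)=0$ for small $\theta$, and $B\succeq0$. In particular $M\succeq A\succeq\alpha I$, and we may set $J=\lambda M^{-1}B$. Integrate $\nabla^2f$ along the segment $[0,y]$ and $\nabla^2g_\theta$ along $[\theta,y]$. By continuity of these Hessians, as $(\theta,y)\to0$,
\[
\nabla\varphi_\theta(y)=Ay+\lambda B(y-\theta)+o(\norm y+\norm\theta)=M(y-J\theta)+o(\norm y+\norm\theta).
\]
So $\nabla\varphi_\theta(J\theta)=o(\norm\theta)$, and this gradient is zero when $\theta=0$.

\xhdr{Step 2: a small gradient locates the minimizer}
By the same continuity, there is a closed ball $U$ of radius $r>0$ around $0$ such that $\nabla^2\varphi_\theta(y)\succeq\frac\alpha2I$ for all $\theta,y\in U$. Let $y_\theta$ minimize $\varphi_\theta$ over $U$. For small $\theta$ we have $J\theta\in U$, and Taylor's formula gives
\[
0\ge\varphi_\theta(y_\theta)-\varphi_\theta(J\theta)\ge-\norm{\nabla\varphi_\theta(J\theta)}\,\norm{y_\theta-J\theta}+\frac\alpha4\norm{y_\theta-J\theta}^2 .
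\]
Hence $\norm{y_\theta-J\theta}\le\frac4\alpha\norm{\nabla\varphi_\theta(J\theta)}=o(\norm\theta)$. For small $\theta$, both $\theta$ and $y_\theta$ therefore have norm below $r/3$. Then $y_\theta$ is interior to $U$, so it is a local minimizer of $\varphi_\theta$. By strict convexity on $U$, any other local minimizer lies outside $U$, and so is farther from $\theta$. This proves that
\begin{equation}\label{eq:expansion}
\gG_\lambda(\theta)=y_\theta=J\theta+o(\norm\theta),\qquad \gG_\lambda(0)=0 .
\end{equation}
That is, $\gG_\lambda$ is well defined near $0$, fixes $0$, and has Jacobian $J$ there.

\xhdr{Step 3: bound the Jacobian}
For a unit vector $v$, the numbers $v^\top Av$ and $v^\top Bv$ are the means of the $L$-Lipschitz function $x\mapsto-v^\top\nabla^2_\theta\log p_{\ts}(x)\,v$ under $\pdata$ and $p_{\ts}$. By the definition of $d_W$, they differ by at most $\varepsilon L$. Since $B-A$ is symmetric, $\norm{B-A}\le\varepsilon L$. Now $(1+\lambda)B=M+(B-A)$ and $\norm{M^{-1}}\le1/\alpha$, so
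\[
\norm J=\frac{\lambda}{1+\lambda}\,\big\lVert I+M^{-1}(B-A)\big\rVert\le\frac{\lambda}{1+\lambda}\Big(1+\frac{\varepsilon L}{\alpha}\Big),
\]
which is \eqref{eq:bound}. If $\norm J<\rho<1$, then \eqref{eq:expansion} gives $\norm{\gG_\lambda(\theta)}\le\rho\norm\theta$ on some ball $\norm\theta\le\delta$, and \eqref{eq:rate} follows by induction. Finally, $\lambda\kappa<1/2$ implies $\frac{\lambda\kappa}{1+\lambda}<\frac{\lambda\kappa}{1-\lambda\kappa}<1$, which gives the last assertion.
\end{proof}

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

\begin{proof}
Keep the notation of Appendix~\ref{app:main}. We have $0\preceq B\preceq A+\varepsilon LI\preceq\kappa A$. Adding $\lambda\kappa B$ to both sides of $B\preceq\kappa A$ gives $(1+\lambda\kappa)B\preceq\kappa M$, so
\[
0\preceq MJ=\lambda B\preceq\frac{\lambda\kappa}{1+\lambda\kappa}\,M .
\]
Thus $J$ is self-adjoint for the inner product $u^\top Mv$, and its operator norm for the associated norm $\norm{\cdot}_M$ is at most $\frac{\lambda\kappa}{1+\lambda\kappa}<\rho$. The expansion \eqref{eq:expansion} holds for every $\lambda>0$. It gives $\norm{\gG_\lambda(\theta)}_M\le\rho\norm\theta_M$ on a small $\norm{\cdot}_M$-ball around $0$. Iterating and returning to the Euclidean norm proves the claim with $C=(\norm M/\alpha)^{1/2}$.
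\end{proof}

\section{Proof of Corollary~\ref{cor:stat}}\label{app:stat}

\begin{proof}
Write $\tau=\tau_n(\eta/t)$ and $e_s=\norm{\theta^n_s-\ts}$. By a union bound, with probability at least $1-\eta$ the maps used in the first $t$ rounds are all within $\tau$ of $\gG_\lambda$ on $V$. On this event, if $s<t$ and $e_s\le\delta$, then one step of \eqref{eq:rate} gives
\[
e_{s+1}\le\tau+\norm{\gG_\lambda(\theta^n_s)-\ts}\le\tau+\rho\,e_s\le\delta .
\]
By induction this holds for all $s<t$, and unrolling the recursion gives the bound.
\end{proof}

\end{document}
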